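# Variational discretization of elliptic control problems with order 11/2 for measurable coefficients and arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hinze's variational discretization of linear quadratic elliptic control problems converges with order two in the control. It uses $\mathcal O(h^{-n})$ unknowns and requires $H^2$ regularity. For $n\le3$, constant box constraints and a positive control cost it is shown that the same discretization converges with order $11/2$, again with $\mathcal O(h^{-n})$ unknowns, if the ansatz space is adapted to the operator and the target. The domain may be any bounded open set and the target any $L^2$ function. The coefficients need only be bounded, measurable, symmetric and uniformly elliptic, and nothing is assumed about the active set. The space is spanned by solutions of local linear problems, whose cost is not part of the count. It depends neither on the control cost nor on the bounds. A space which is also independent of the target gives order $2+s$ for targets in $H^s$, $0\le s\le7/2$. For the Laplacian on a cube these orders are optimal among all target-independent spaces, and for the adjoint state $11/2$ cannot be exceeded even with smooth targets.

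**Key words.** Variational discretization, control constraints, rough coefficients, error estimates

**AMS subject classification.** 49M25, 65N15, 65N30, 41A46.

## 1 Introduction

Let $U$ be a Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_0$. Let $Y\hookrightarrow U$ be a densely embedded Hilbert space with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|_a$. Define $S:U\to Y$ by $a(Sf,v)=(f,v)$ for all $v\in Y$. The subject of this paper is the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|Su-z\|_0^2+\frac\alpha2\|u\|_0^2, \tag{1}$$

where $z\in U$, $\alpha\ge0$, and $U_{\rm ad}\subset U$ is nonempty, closed and convex.

**Example 1.1.** Let $n\in\{1,2,3\}$, let $\Omega\subset D:=(0,1)^n$ be any nonempty open set, and let $U=L^2(\Omega)$, $Y=H_0^1(\Omega)$,

$$a(y,v)=\int_\Omega A\nabla y\cdot\nabla v+c_0yv\,dx .$$

Here $A$ and $c_0$ are measurable, $A$ is symmetric with eigenvalues in $[c_e,C_e]\subset(0,\infty)$, and $0\le c_0\le C_e$. Box constraints are given by $U_{\rm ad}=\{u\in U;\ u_a\le u\le u_b\}$ with constants $-\infty\le u_a<u_b\le\infty$. The projection of $\mathbb R$ onto $[u_a,u_b]$ is denoted by $P$.

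The following facts are standard.

**Theorem 1.2.** Let $\alpha>0$, or let $\alpha=0$ and $U_{\rm ad}$ be bounded. Then (1) has a unique solution $u^*$. With $y^*=Su^*$ and $p^*=S(y^*-z)$ it is characterized by

$$(\alpha u^*+p^*,v-u^*)\ge0\quad\forall\,v\in U_{\rm ad}. \tag{2}$$

For box constraints and $\alpha>0$ this means $u^*=P(-p^*/\alpha)$.

Hinze [11] proposed to replace $S$ in (1) by a discrete operator $S_h$ and to leave $U_{\rm ad}$ unchanged. His main theorem gives $\|u^*-u_h^*\|_0=\mathcal O(h^2)$. It applies to linear finite elements if $\Omega$ is convex and $A$ is Lipschitz continuous. In the present work his discrete problem is retained and only the ansatz space is changed.

**Main result:** In Example 1.1 let $z\in L^2(\Omega)$. There is an explicitly constructed space $Y_h\subset H^1_0(\Omega)$ of dimension $\mathcal O(h^{-n})$, spanned by functions with supports of diameter $\mathcal O(h|\ln h|)$, such that for all $\alpha>0$ and all constant bounds

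$$\|u^*-u_h^*\|_0\le C(1+\alpha^{-2})\,h^{11/2}\,\{\|u^*\|_0+\|z\|_0\}.$$

The constant $C$ depends only on $n,c_e,C_e$. The space is obtained from linear problems involving $\Omega,A,c_0$ and $z$. If $z$ is omitted from the construction, the order is $2+s$ for all targets in $H^s$, $0\le s\le7/2$ (Theorem 3.6). Theorem 4.3 contains matching lower bounds for target-independent spaces. As usual in numerical homogenization, the count refers to the size of the discrete optimization problem. No bound is claimed for the cost of computing the generating functions.

In the literature second order is also obtained by postprocessing, see Meyer/Rösch [16], and on nonconvex polyhedra by mesh grading, see Apel/Lombardi/Winkler [2]. Higher orders have been pursued with quadratic elements by Sevilla/Wachsmuth [18] and with mass lumping by Rösch/Wachsmuth [17], who reach order up to four on locally refined grids. These approaches rest on smooth coefficients. For measurable coefficients polynomial elements may converge arbitrarily slowly [3]. The closest earlier work in that setting is by Brenner/Garay/Sung [6], whose multiscale method for control constraints recovers the rates which standard low order elements have for smooth problems.

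For smooth data the exponent $11/2$ is the one to be expected. Truncation preserves $H^s$ only for $s<3/2$ [5], and the adjoint state is four derivatives smoother than the control. The point of the main result is that no smoothness is needed to reach this exponent.

Several ingredients are known. Ansatz spaces of localized solutions are due to Målqvist/Peterseim [15], with higher order versions by Maier [14] and an enrichment by iterated correctors in [13]. The penalized local problems used below are those of Chung/Efendiev/Leung [8]. The new step is the treatment of the kink of $u^*$. The elliptic operator maps it to a measure of bounded mass, as in Kato's inequality [7], but for rough coefficients this measure may concentrate. It is shown that one integrable function, known in advance, controls the concentration for all possible free boundaries at once. A partition of Birman/Solomyak type [4] for this function then gives the full order without increasing the order of the dimension.

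Section 2 contains an abstract error estimate. In Section 3 the space is constructed and the main result is proved. Section 4 deals with the realization of the method and with lower bounds.

## 2 The discrete problem

Let $Y_h\subset Y$ be finite dimensional, let $R_h$ be the $a$-orthogonal projection onto $Y_h$, and put

$$S_h:=R_hS,\qquad d_h(v):=\|v-R_hv\|_a .$$

The operators $S$ and $S_h$ are selfadjoint on $U$, and $\|S_h\|\le\|S\|$.

**Definition 2.1** ([11])**.** A discrete optimal control is a solution $u_h^*$ of (1) with $S_h$ in place of $S$. Its state and adjoint state are $y_h^*=S_hu_h^*$ and $p_h^*=S_h(y_h^*-z)$.

It exists under the hypotheses of Theorem 1.2 and is unique if $\alpha>0$.

**Assumption 2.2.** For all $f\in U$,

- $d_h(Sf)\le C_1h\|f\|_0$, and
- $d_h(S^2f)\le C_1h^3\|f\|_0$.

**Theorem 2.3.** Let Assumption 2.2 hold, let $\alpha>0$, and put $\varepsilon_h:=h\,d_h(p^*)+h^3d_h(y^*)$. Then

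$$\alpha\|u^*-u_h^*\|_0\le C\varepsilon_h,\qquad \|p^*-p_h^*\|_0\le C(1+\alpha^{-1/2})\varepsilon_h, \tag{3}$$

where $C$ depends only on $C_1$ and $\|S\|$.

*Proof:* Let $r_h:=p^*-S_h(S_hu^*-z)$, so that $p^*-p_h^*=r_h+S_h^2(u^*-u_h^*)$. As in [11], test (2) with $u_h^*$, test its discrete counterpart with $u^*$, and add. This gives

$$\alpha\|u^*-u_h^*\|_0^2+\|S_h(u^*-u_h^*)\|_0^2\le(r_h,u_h^*-u^*). \tag{4}$$

Hence $\alpha\|u^*-u_h^*\|_0\le\|r_h\|_0$ and $\|S_h(u^*-u_h^*)\|_0\le\alpha^{-1/2}\|r_h\|_0$. It remains to prove $\|r_h\|_0\le C\varepsilon_h$.

With $w:=y^*-R_hy^*$ one has $r_h=(p^*-R_hp^*)+S_hw$. The Aubin–Nitsche argument gives $\|v-R_hv\|_0\le C_1h\,d_h(v)$ for $v\in Y$. This bounds the first term, and it shows $\|S-S_h\|\le C_1^2h^2$. For $f\in U$, Galerkin orthogonality yields

$$(S_hw,f)=a(w,S^2f-R_hS^2f)-(w,(S-S_h)f)\le(C_1+C_1^3)\,h^3d_h(y^*)\|f\|_0 .$$

This bounds the second term. $\square$

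Inequality (4) and the bound for $r_h$ do not require $\alpha>0$.

**Corollary 2.4.** Let Assumption 2.2 hold and let $\|v\|_0\le K$ on $U_{\rm ad}$. Then for all $\alpha\ge0$ every discrete optimal control satisfies

$$\alpha\|u^*-u_h^*\|_0^2+\|y^*-y_h^*\|_0^2\le C(K\varepsilon_h+K^2h^4).$$

*Proof:* The right hand side of (4) is at most $2K\|r_h\|_0$, and $y^*-y_h^*=(S-S_h)u^*+S_h(u^*-u_h^*)$. $\square$

## 3 Application to elliptic equations with measurable coefficients

From now on the setting is that of Example 1.1, and $0<h\le1/2$. Functions in $U$ and $Y$ are extended by zero. The space $H^s$ consists of the restrictions to $\Omega$ of functions in $H^s(D)$ and carries the quotient norm $\|\cdot\|_s$. In this section positive constants $c,C$ depend only on $n,c_e,C_e$ and, where it occurs, on $s$. A reference target $z_0\in L^2(\Omega)$ is fixed. The main choices are $z_0=z$ and $z_0=0$.

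Let $\tau$ be a finite partition of $D$ into dyadic cubes $Q$ with centers $x_Q$ and side lengths $\ell_Q$. Let $\ell$ be the function equal to $\ell_Q$ on $Q$. Denote by $W_Q\subset U$ the span of the restrictions to $Q\cap\Omega$ of $z_0$ and of the polynomials of degree at most three. Then $\dim W_Q\le21$. Let $\Pi$ be the $U$-orthogonal projection onto $W:=\bigoplus_QW_Q$, and set

$$T:=\ell^{-2}\Pi,\qquad a_\tau(v,w):=a(v,w)+(Tv,w),\qquad |||v|||^2:=\|\nabla v\|_0^2+\|\ell^{-1}v\|_0^2 .$$

Define $G:U\to Y$ by $a_\tau(Gf,v)=(f,v)$ for all $v\in Y$. Then

$$Sf=Gf+GTSf,\qquad TSf\in W. \tag{5}$$

The following estimate is of Agmon type [1].

**Proposition 3.1.** On $Y$ one has $c|||v|||^2\le a_\tau(v,v)\le C|||v|||^2$. There is $\gamma\in(0,1]$, depending only on $n,c_e,C_e$, such that

$$|||e^\psi Gf|||\le C\|\ell e^\psi f\|_0 \tag{6}$$

for all $f\in U$ and all Lipschitz functions $\psi$ on $D$ with $|\nabla\psi|\le\gamma/\ell$.

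*Proof:* Since $W_Q$ contains the constants, Poincaré's inequality on the whole cube $Q$ gives $\|v-\Pi v\|_{L^2(Q)}\le C\ell_Q\|\nabla v\|_{L^2(Q)}$. This implies the first claim.

Put $w=e^\psi Gf$. Then

$$a(e^{-\psi}w,e^\psi w)=a(w,w)-\int_\Omega w^2A\nabla\psi\cdot\nabla\psi\,dx .$$

On each $Q$ the oscillation of $\psi$ is at most $\sqrt n\,\gamma$, and constant factors cancel in $\int_Q\Pi(e^{-\psi}w)\,e^\psi w\,dx$. This integral therefore differs from $\|\Pi w\|^2_{L^2(Q)}$ by at most $C\gamma\|w\|_{L^2(Q)}^2$. It follows that

$$(c-C\gamma)|||w|||^2\le a_\tau(Gf,e^\psi w)=(f,e^\psi w)\le\|\ell e^\psi f\|_0|||w||| ,$$

and (6) holds for small $\gamma$. $\square$

If $\ell\le h$, then $\|\ell v\|_0\le h^2|||v|||$, and the case $\psi=0$ gives

$$|||Gf|||\le C\|\ell f\|_0,\qquad |||G^2f|||\le Ch^2\|\ell f\|_0 . \tag{7}$$

In order to choose the partition, a common majorant for the gradients of all adjoint states is needed. Let $\varphi_k$, $k\in\mathbb N_0^n$, be the orthonormal cosine basis of $L^2(D)$ and let $\lambda_k=1+\pi^2|k|^2$. Then $\|g\|_{H^1(D)}^2=\sum\lambda_kg_k^2$ for $g=\sum g_k\varphi_k$. Define

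$$\nu:=\frac{|\nabla Sz_0|^2}{\|z_0\|_0^2}+\sum_{\lambda_k\le h^{-1/2}}\lambda_k^{-1}|\nabla S\varphi_k|^2, \tag{8}$$

where the first term is omitted if $z_0=0$.

**Proposition 3.2.** One has $\int\nu\,dx\le C$. Let $q=S(tz_0+g)$ with $t\in\mathbb R$ and $g\in H^1$, and let $M:=|t|\|z_0\|_0+\|g\|_1$. Then $q=q_1+q_2$ with

$$|\nabla q_1|^2\le M^2\nu\ \text{ a.e.},\qquad\|\nabla q_2\|_0\le CMh^{1/2}.$$

*Proof:* For $f=\sum f_k\varphi_k$, testing the equation for $Sf$ with $Sf$ gives $\|\nabla Sf\|_0^2\le C\sum\lambda_k^{-1}f_k^2$. Hence $\int\nu\,dx\le C(1+\sum\lambda_k^{-2})$, which is finite since $n\le3$.

Extend $g$ to $D$ with minimal norm and put $q_1=tSz_0+\sum_{\lambda_k\le h^{-1/2}}g_kS\varphi_k$. The pointwise bound is the Cauchy–Schwarz inequality. Moreover,

$$\|\nabla q_2\|_0^2\le C\sum_{\lambda_k>h^{-1/2}}\lambda_k^{-1}g_k^2\le Ch\|g\|_1^2 .\qquad\square$$

For $x\in\mathbb R^n$ let

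$$\rho(x):=\max\Big\{r\in[0,h];\ r^{10-n}\int_{B(x,r)}\nu\le h^{10}\Big\}.$$

Put $\kappa=\gamma/4$. Starting from $D$, split a cube $Q$ into its $2^n$ children as long as $\ell_Q>\kappa\rho(x_Q)$. From now on $\tau$ is the resulting partition, and $Q^*:=B(x_Q,2\ell_Q)$.

**Proposition 3.3.** The partition $\tau$ has the following properties.

(a) $ch^{3/2}\le\ell\le h$. On $Q^*\cap D$ both $\ell$ and $\rho$ lie between $c\ell_Q$ and $C\ell_Q$. Every point belongs to at most $C$ balls $Q^*$, and $|\nabla\ln\rho^{-2}|\le\gamma/\ell$.

(b) $\ell_Q^{10-n}\int_{Q^*}\nu\le h^{10}$ for all $Q\in\tau$.

(c) $\int_D\ell^{-2n}dx\le Ch^{-2n}$ and $\#\tau\le Ch^{-n}$.

*Proof:* Since $B(x',r-|x-x'|)\subset B(x,r)$, the function $\rho$ is Lipschitz with constant one. Since $\int\nu\le C$, one has $ch^{10/(10-n)}\le\rho\le h$. So the splitting terminates.

A cube $Q\in\tau$ is not split, whereas its parent is, and the two centers are at most $\ell_Q$ apart. Therefore

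$$\ell_Q\le\kappa\rho(x_Q)\le3\ell_Q .$$

In particular $Q^*\subset B(x_Q,\rho(x_Q)/2)$, which proves (b). On this ball $\rho$ lies between $\rho(x_Q)/2$ and $3\rho(x_Q)/2$. Hence all cubes whose balls contain a given point have comparable sizes, and their number is bounded. Further $|\nabla\ln\rho^{-2}|\le2/\rho\le4\kappa/\ell_Q$ on $Q$. This proves (a).

For $j\ge0$ let $r=2^{-j}h$ and $E_j=\{x\in D;\ r/2\le\rho(x)<r\}$. For $x\in E_j$ one has $\int_{B(x,r)}\nu>h^{10}r^{n-10}$. Integration over $E_j$ and Fubini's theorem give $|E_j|\,h^{10}r^{n-10}\le Cr^n$, that is, $|E_j|\le C2^{-10j}$. Thus

$$\int_D\rho^{-2n}dx\le Ch^{-2n}\Big(1+\sum_{j\ge0}2^{(2n-10)j}\Big)\le Ch^{-2n}.$$

Since $\#\tau=\int_D\ell^{-n}dx$, (c) follows. $\square$

Now put $R:=12\gamma^{-1}h|\ln h|$ and $\omega_Q:=\{x\in\Omega;\ \operatorname{dist}(x,Q)<R\}$. Let $G_Qf\in H_0^1(\omega_Q)$ solve the local problem $a_\tau(G_Qf,v)=(f,v)$ for all $v\in H_0^1(\omega_Q)$. The ansatz space is

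$$Y_h:=\operatorname{span}\{G_Q^jw;\ Q\in\tau,\ w\in W_Q,\ j=1,2,3\}. \tag{9}$$

By Proposition 3.3, $\dim Y_h\le63\,\#\tau\le Ch^{-n}$.

**Proposition 3.4.** For $w\in W$, $f\in U$ and $j=1,2,3$,

$$d_h(G^jw)\le Ch^{10}\|w\|_0,\qquad d_h(G^jTf)\le Ch^7\|f\|_0 . \tag{10}$$

Assumption 2.2 is satisfied with $C_1\le C$, and

$$d_h(Sf)\le Ch\|f-\Pi f\|_0+Ch^7\|f\|_0. \tag{11}$$

*Proof:* Let first $w\in W_Q$, and take $\psi=\gamma\operatorname{dist}(\cdot,Q)/h$. Repeated use of (6) gives $|||e^\psi G^jw|||\le C\|w\|_0$. Choose a cutoff function $\eta$ with $|\nabla\eta|\le1/h$ which equals one where $\operatorname{dist}(\cdot,Q)\le R-2h$ and vanishes where $\operatorname{dist}(\cdot,Q)\ge R-h$. The function $\chi=(1-\eta)e^{-\psi}$ satisfies $|\chi|+h|\nabla\chi|\le Ch^{12}$. Hence

$$|||(1-\eta)G^jw|||\le Ch^{12}\|w\|_0 .$$

Now $\eta G^jw\in H_0^1(\omega_Q)$, and $G_Qf$ is the $a_\tau$-orthogonal projection of $Gf$ onto this space. Therefore $|||(G-G_Q)G^{j-1}w|||\le Ch^{12}\|w\|_0$. The identity

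$$G^jw-G_Q^jw=(G-G_Q)G^{j-1}w+G_Q(G^{j-1}w-G_Q^{j-1}w)$$

and induction on $j$ give $|||G^jw-G_Q^jw|||\le Ch^{12}\|w\|_0$.

Summation over the cubes costs a factor $(\#\tau)^{1/2}\le Ch^{-3/2}$, which proves the first estimate in (10). The second follows since $\|T\|\le Ch^{-3}$. Finally, (5) gives

$$Sf=G(f-\Pi f)+G\Pi f+GTSf,\qquad S^2f=G^2f+G^2TSf+GTS^2f .$$

With (7) and (10) this proves the remaining claims. $\square$

The next proposition contains the central estimate. It holds for every position and shape of the level sets of $q$.

**Proposition 3.5.** For $q\in Y$ let $v:=P(q)-P(0)\in Y$ and $\zeta:=v-GTv$. Then

$$\|\ell\zeta\|_0\le Ch^2\|\nabla q\|_0 . \tag{12}$$

If $q$ and $M$ are as in Proposition 3.2, then

$$\|\ell\zeta\|_0\le CMh^{5/2}. \tag{13}$$

*Proof:* By definition

$$a_\tau(\zeta,\phi)=a(v,\phi)\quad\forall\,\phi\in Y. \tag{14}$$

Hence $|||\zeta|||\le C\|\nabla v\|_0\le C\|\nabla q\|_0$, which gives (12). The proof of (13) has three steps.

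*Step 1: pointwise bounds for $G$.* Let $f\in U$ and $\phi=Gf$. By Proposition 3.3 (a) the weight $e^\psi=\rho^{-2}$ is admissible in (6), so that

$$\|\ell^{-3}\phi\|_0\le C\|\ell^{-1}f\|_0 . \tag{15}$$

Thus $-\operatorname{div}(A\nabla\phi)=F$, where $F:=f-c_0\phi-T\phi$ satisfies $\|\ell^{-1}F\|_0\le C\|\ell^{-1}f\|_0$. For $\phi\in H_0^1(\Omega)$ and $n\le3$ the De Giorgi–Moser estimate states that

$$\|\phi\|_{L^\infty(Q)}\le C\ell_Q^{-n/2}\big(\|\phi\|_{L^2(Q^*)}+\ell_Q^2\|F\|_{L^2(Q^*)}\big).$$

It holds up to the boundary of an arbitrary open set, with $C$ depending only on $n,c_e,C_e$, see [10, Theorem 8.25]. For $n=1$ it is elementary. Squaring and summing yields

$$\sum_{Q\in\tau}\ell_Q^{n-6}\|\phi\|_{L^\infty(Q)}^2\le C\|\ell^{-1}f\|_0^2 . \tag{16}$$

*Step 2: the mass of the kink.* One has $-\operatorname{div}(A\nabla q)=g_0$, where $g_0:=tz_0+g-c_0q$ satisfies $\|g_0\|_0\le CM$. Let $P_\delta$ be a mollification of $P$. Then $0\le P_\delta'\le1$ and $\int_{\mathbb R}|P_\delta''|\le2$. Put

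$$\mu:=|P_\delta''(q)|\,A\nabla q\cdot\nabla q,\qquad m_Q:=\int_Q\mu\,dx,\qquad\beta(r):=\int_0^r|P_\delta''| .$$

For a Lipschitz function $\eta\ge0$ test the equation for $q$ with $\beta(q)\eta\in Y$. Since $|\beta|\le2$,

$$\int\eta\mu\,dx\le2\int|g_0|\eta\,dx+2C_e\int|\nabla q||\nabla\eta|\,dx .$$

The choice $\eta=1$ gives $\sum_Qm_Q\le CM$. Next let $\eta$ equal one on $Q$ and vanish outside $Q^*$, with $|\nabla\eta|\le1/\ell_Q$. By Proposition 3.2 this gives $m_Q\le m_Q'+m_Q''$, where

$$m_Q':=CM\ell_Q^{n/2-1}\Big(\int_{Q^*}\nu\Big)^{1/2},\qquad m_Q'':=C\ell_Q^{n/2}\|g_0\|_{L^2(Q^*)}+C\ell_Q^{n/2-1}\|\nabla q_2\|_{L^2(Q^*)} .$$

Proposition 3.3 (b) shows that $\ell_Q^{6-n}m_Q'\le CMh^5$ for every $Q$. By the bounded overlap of the balls $Q^*$,

$$\sum_Q\ell_Q^{6-n}(m_Q'')^2\le Ch^6\|g_0\|_0^2+Ch^4\|\nabla q_2\|_0^2\le CM^2h^5 .$$

Young's inequality gives $m_Q^2\le2m_Qm_Q'+(m_Q'')^2$. Consequently, uniformly in $\delta$,

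$$\sum_Q\ell_Q^{6-n}m_Q^2\le CMh^5\sum_Qm_Q+CM^2h^5\le CM^2h^5. \tag{17}$$

*Step 3: duality.* Take $f=\ell^2\zeta$ and $\phi=Gf$. Then $\|\ell^{-1}f\|_0=\|\ell\zeta\|_0$, and (14) gives $\|\ell\zeta\|_0^2=a(v,\phi)$. By Step 1 the function $\phi$ is bounded, so that $P_\delta'(q)\phi\in Y$. Testing the equation for $q$ with it yields

$$\Big|\int P_\delta'(q)A\nabla q\cdot\nabla\phi\,dx\Big|\le\|g_0\|_0\|\phi\|_0+\sum_Qm_Q\|\phi\|_{L^\infty(Q)}\le CM(h^3+h^{5/2})\|\ell\zeta\|_0 ,$$

where (15), (16) and (17) were used.

Since $\nabla q=0$ a.e. on $\{q=u_a\}\cup\{q=u_b\}$, one has $P_\delta'(q)\nabla q\to\nabla v$ in $L^2$ as $\delta\to0$. Since $|v|\le|q|$, the remaining term satisfies $|(c_0v,\phi)|\le CMh^3\|\ell\zeta\|_0$. Hence $\|\ell\zeta\|_0^2\le CMh^{5/2}\|\ell\zeta\|_0$. $\square$

**Theorem 3.6.** In Example 1.1 with box constraints let $Y_h$ be the space (9), so that $\dim Y_h\le Ch^{-n}$. Let $\alpha>0$, $0\le s\le7/2$ and $z-z_0\in H^s$. Then

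$$\|u^*-u_h^*\|_0+\|p^*-p_h^*\|_0\le C(1+\alpha^{-2})\,h^{2+s}\,\{\|u^*\|_0+\|z_0\|_0+\|z-z_0\|_s\}. \tag{18}$$

In particular, the choice $z_0=z$ gives order $11/2$ for every $z\in L^2(\Omega)$. The choice $z_0=0$ gives order $2+s$ for all $z\in H^s$ with one and the same space.

*Proof:* Denote the expression in braces by $\mathcal N$. Put $q=-p^*/\alpha$, and let $v$ and $\zeta$ be as in Proposition 3.5. Then

$$u^*=w_0+GTv+\zeta ,$$

where $w_0\in W$ is the constant function $P(0)$. Pointwise $|w_0|\le|u^*|$, so that $\|w_0\|_0+\|v\|_0\le3\|u^*\|_0$. Applying (5) twice one gets

$$\begin{aligned}y^*&=GTy^*+Gw_0+G^2Tv+G\zeta,\\ Sy^*&=GTSy^*+G^2Ty^*+G^2w_0+G^3Tv+G^2\zeta .\end{aligned}$$

In each line the last term is estimated by (7) and all other terms by (10). This gives

$$d_h(y^*)\le C\|\ell\zeta\|_0+Ch^7\mathcal N,\qquad d_h(Sy^*)\le Ch^2\|\ell\zeta\|_0+Ch^7\mathcal N .$$

Since $z_0\in W$, the Bramble–Hilbert lemma on the cubes and interpolation between $L^2(D)$ and $H^4(D)$ give $\|z-\Pi z\|_0\le Ch^s\|z-z_0\|_s$. With $p^*=Sy^*-Sz$ and (11) it follows that

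$$\varepsilon_h\le Ch^3\|\ell\zeta\|_0+Ch^{2+s}\mathcal N .$$

If $s\le3$, then (12) gives $h^3\|\ell\zeta\|_0\le C\alpha^{-1}h^5\mathcal N$. If $s>3$, write $q=S(tz_0+g)$ with $t=1/\alpha$ and $g=(z-z_0-y^*)/\alpha\in H^1$. Then $M\le C\alpha^{-1}\mathcal N$, and (13) gives $h^3\|\ell\zeta\|_0\le C\alpha^{-1}h^{11/2}\mathcal N$.

In both cases $\varepsilon_h\le C(1+\alpha^{-1})h^{2+s}\mathcal N$, and Theorem 2.3 completes the proof. $\square$

The same space also improves the estimates for general admissible sets and for vanishing control cost.

**Corollary 3.7.** In Example 1.1 let $z_0=z\in L^2(\Omega)$, and let $U_{\rm ad}$ be any nonempty closed convex set. For $\alpha>0$,

$$\alpha\|u^*-u_h^*\|_0\le Ch^4\{\|u^*\|_0+\|z\|_0\}.$$

If $\|v\|_0\le K$ on $U_{\rm ad}$, then for all $\alpha\ge0$

$$\alpha\|u^*-u_h^*\|_0^2+\|y^*-y_h^*\|_0^2\le Ch^4K(K+\|z\|_0).$$

*Proof:* Assumption 2.2 and (11) give $\varepsilon_h\le Ch^4(\|u^*\|_0+\|z\|_0)$. Apply Theorem 2.3 and Corollary 2.4. $\square$

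**Remark 3.8.** For $\alpha=0$ the states thus converge with second order in $L^2$. The argument of [11, Corollary 2.6] gives first order, and the better rates of Deckelnick/Hinze [9] require a measure condition on the level sets of $p^*$.

**Remark 3.9.** The grading enters only through (13). On a uniform partition the proof of Theorem 3.6 gives order $\min\{2+s,5\}$. The grading is fixed before anything is known about the active set, and it involves neither $\alpha$ nor $u_a,u_b$.

## 4 Realization and sharpness

This section first treats the size and the solution of the discrete problem. It then gives examples which show that target-independent spaces cannot yield better orders.

### 4.1 Discrete solution and algorithm

Setting up $Y_h$ requires the $\mathcal O(h^{-n/4})$ global linear solves in (8) and the $\mathcal O(h^{-n})$ local linear solves in (9). None of them has to be exact. Fix an orthonormal basis of each $W_Q$, and call the corresponding functions $G_Q^jw$ the generators.

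**Theorem 4.1.** (a) At most $Ch^{-n}|\ln h|^n$ pairs of generators have overlapping supports.

(b) Theorem 3.6 and Corollary 3.7 remain valid if $Sz_0$ and $S\varphi_k$ in (8) and the generators in (9) are replaced by elements of $Y$ whose errors in $\|\cdot\|_a$ are at most $h^{1/2}\|z_0\|_0$, $h^{1/2}\lambda_k^{-1/2}$ and $h^{12}$, respectively.

*Proof:* (a) Partition $D$ into congruent dyadic cubes $E$ with side length in $[h,2h)$. The number of cubes of $\tau$ in $E$ is $n_E=\int_E\ell^{-n}dx$. By the Cauchy–Schwarz inequality and Proposition 3.3 (c),

$$\sum_En_E^2\le Ch^n\int_D\ell^{-2n}dx\le Ch^{-n}.$$

Each $E$ lies within distance $2R$ of at most $C|\ln h|^n$ cubes $E'$. Summing $n_En_{E'}\le(n_E^2+n_{E'}^2)/2$ over these pairs proves the claim.

(b) The generators enter the proofs only through (10), which persists. The bound $\int\nu\le C$ persists as well. In Proposition 3.2 form $q_1$ with the approximations. This changes $\|\nabla q_2\|_0$ by at most

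$$Ch^{1/2}\Big(|t|\|z_0\|_0+\sum_k|g_k|\lambda_k^{-1/2}\Big)\le CMh^{1/2},$$

since $\sum\lambda_k^{-2}<\infty$. $\square$

In particular the generators may be taken piecewise linear on a sufficiently fine triangulation. Then $u_h^*=P(-p_h^*/\alpha)$ is the pointwise projection of a piecewise linear function, as in [11]. Integrals containing it are evaluated on that triangulation, while the unknowns of the following iteration lie in $Y_h$.

**Algorithm 4.2.** (Damped fixed point iteration, $\alpha>0$)

1. Put $\Lambda=1+\|S\|^2/\alpha$, $y^0=0$, $k=0$.
2. Put $u^k=P\big(-\alpha^{-1}S_h(y^k-z)\big)$.
3. Put $y^{k+1}=y^k-\Lambda^{-2}(y^k-S_hu^k)$, increase $k$ and go to 2.

Since $P$ is monotone and nonexpansive, the map $y\mapsto y-S_hP(-\alpha^{-1}S_h(y-z))$ on $(Y_h,\|\cdot\|_0)$ is strongly monotone with constant one and Lipschitz with constant $\Lambda$. Its zero is $y_h^*$. Hence step 3 is a contraction with factor $(1-\Lambda^{-2})^{1/2}$. For fixed $\alpha$, $\mathcal O(|\ln h|)$ steps suffice to reach the accuracy (18).

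### 4.2 Examples showing sharpness

With $N\simeq h^{-n}$ unknowns, (18) is a bound of order $N^{-(2+s)/n}$. In the following theorem the space is chosen before the target, as in the case $z_0=0$.

**Theorem 4.3.** Let $\Omega=D$, $A=I$, $c_0=0$, $\alpha>0$ and $u_a<0<u_b<\infty$. Let $Y_h\subset H_0^1(D)$ be any space of dimension $N\ge1$. The following statements hold with constants $c>0$ independent of $Y_h$ and $N$.

(a) For $0\le s\le7/2$ there is a target with $\|z\|_s\le1$ and $\|u^*-u_h^*\|_0\ge cN^{-(2+s)/n}$.

(b) There is a family of targets, independent of $Y_h$ and bounded in $C^m(\bar D)$ for every $m$, which contains a target with $\|p^*-p_h^*\|_0\ge cN^{-11/(2n)}$.

*Proof:* (a) Place $2N$ disjoint cubes of side length $\delta\simeq N^{-1/n}$ in $D$. Let $b_j$ be the copies of a fixed nonzero function in $C_c^\infty(D)$ obtained by mapping $D$ affinely onto these cubes. For $t\in[-1,1]^{2N}$ put

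$$y=\theta\delta^{4+s}\sum_jt_jb_j,\qquad u=-\Delta y,\qquad z=y+\alpha\Delta^2y .$$

Then $\|z\|_0\le C\theta\delta^s$, $\|z\|_4\le C\theta\delta^{s-4}$ and $|u|\le C\theta$. For a small fixed $\theta>0$ it follows that $\|z\|_s\le1$ and $u\in U_{\rm ad}$. Since $S(y-z)=-\alpha u$, one has $u^*=u$.

The condition $z\perp Y_h$ consists of $N$ linear equations for $t$. At an extreme point of their solution set in $[-1,1]^{2N}$ at least $N$ entries have modulus one, so that $\|u^*\|_0\ge c\delta^{2+s}$. On the other hand $z\perp Y_h$ implies $u_h^*=0$.

(b) Let $B=B(0,1/8)$ and $r=|x|$. Choose a radial $w\in C_c^\infty(B(0,1/4))$ with $w>u_b$ in $B$, $0\le w<u_b$ outside $\bar B$, and $w'(1/8)<0$. Near $\partial B$ let $\Theta$ be the radial solution of $\alpha\Delta^2\Theta=w-u_b$ whose derivatives up to order three vanish at $r=1/8$. Then $\Theta=\mathcal O(|r-1/8|^5)$. Take a smooth radial cutoff $\chi$, equal to one near $\partial B$, such that $|\chi\Theta|<w-u_b$ in $B$. Put $q:=w+1_B\chi\Theta\in C_c^4(\mathbb R^n)$. Then $P(q)=w-(w-u_b)_+$, and

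$$f:=\alpha\Delta^2q+P(q)=\alpha\Delta^2w+w+1_B\big(\alpha\Delta^2(\chi\Theta)-(w-u_b)\big)$$

belongs to $C_c^\infty(B(0,1/4))$, because the last bracket vanishes near $\partial B$.

For $x_0\in I_0:=[3/8,5/8]^n$ write $q_{x_0}=q(\cdot-x_0)$ and take the target $z=S(f(\cdot-x_0))$. By odd reflection these targets are bounded in every $C^m(\bar D)$. One has $S(SP(q_{x_0})-z)=-\alpha q_{x_0}$, so that $u^*=P(q_{x_0})$ and $p^*=-\alpha q_{x_0}$. Since $p_h^*\in Y_h$, it suffices to bound the $L^2$ distance of some $q_{x_0}$ from $Y_h$ from below.

With the surface measure $\sigma$ of $\partial B$ one has $\Delta(w-u_b)_+=|w'(1/8)|\sigma+1_B\Delta w$. The classical Bessel function formulas [19, Ch. VIII] give

$$\hat\sigma(\xi)=c_n|\xi|^{-(n-1)/2}\big(\cos(|\xi|/8-(n-1)\pi/4)+\mathcal O(|\xi|^{-1})\big),\qquad c_n\neq0 .$$

They also give $\widehat{1_B\Delta w}=\mathcal O(|\xi|^{-(n+1)/2})$, since this radial function is a superposition of indicator functions of balls. From $\alpha\Delta^2q=f-w+(w-u_b)_+$ one concludes that, for $k\in\mathbb Z^n$,

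$$|\hat q(2\pi k)|=|k|^{-(n+11)/2}\Big(c\,\big|\cos\tfrac\pi4(|k|-n+1)\big|+\mathcal O(|k|^{-1})\Big).$$

Consider the $k$ with $L\le k_1\le2L$ and $|k_i|\le L/2$ for $i>1$. Increasing $k_1$ by one increases the phase by an amount in $[\pi/8,\pi/4]$. For one of any two such neighbours the cosine therefore has modulus at least $\sin(\pi/16)$. Thus for large $L$ at least $cL^n$ indices satisfy $|\hat q(2\pi k)|^2\ge cL^{-n-11}$.

The last step is Ismagilov's averaging argument [12]. Identify $D$ with the torus, which is covered by $4^n$ translates of $I_0$. Let $X$ be the complex span of the corresponding translates of $Y_h$, and let $e_k(x)=e^{2\pi ik\cdot x}$. Then $\sum_k(1-\operatorname{dist}(e_k,X)^2)=\dim X\le4^nN$, and Parseval's identity gives

$$\begin{aligned}\max_{x_0\in I_0}\operatorname{dist}(q_{x_0},Y_h)^2&\ge\int_D\operatorname{dist}(q_{x_0},X)^2dx_0=\sum_k|\hat q(2\pi k)|^2\operatorname{dist}(e_k,X)^2\\&\ge cL^{-n-11}(cL^n-4^nN).\end{aligned}$$

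If $L$ is a sufficiently large multiple of $N^{1/n}$, the right hand side is at least $cN^{-11/n}$. $\square$
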